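\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\def\calW{\mathcal W}
\def\calI{\mathcal I}
\def\calJ{\mathcal J}
\def\calN{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Nearly minimal adjacency matrices]{Nearly minimal adjacency matrices: a sharp threshold for complete bipartite subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a graph with at least one edge, let $\rho$ be its spectral radius, $\varphi$ the least spectral norm of a Hermitian matrix equal to $1$ on the edges, and $\beta^2$ the largest number of edges of a complete bipartite subgraph. Bottazzi and Varela proved that a connected graph satisfies $\varphi=\rho$ exactly when it is complete bipartite. We determine how far the hypothesis $\varphi=\rho$ can be weakened while still forcing $\beta$ to be comparable to $\rho$. We prove that $\varphi\le\rho/2+K\beta^2/\rho$ for an absolute constant $K$, and that $1/2$ is optimal. We also describe the transition at this value. For small fixed $\varepsilon>0$ and large $r$, the infimum of $\beta/\rho$ over connected graphs with $\rho\le r$ and $\varphi\ge t\rho$ has order $\sqrt\varepsilon$ if $t=\frac12+\varepsilon$, has order $\log\log r/\sqrt{\log r}$ if $t=\frac12$, and is $r^{-\Theta(\varepsilon/\log(1/\varepsilon))}$ if $t=\frac12-\varepsilon$.
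\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a finite simple graph with at least one edge, let $A$ be its adjacency matrix, and let $\calW$ be the real space of Hermitian matrices that vanish on the edges of $G$. We compare the three quantities
\[
\rho=\|A\|,\qquad \varphi=\min_{W\in\calW}\|A+W\|,\qquad \beta=\max\sqrt{|S||T|},
\]
where $\|\cdot\|$ is the spectral norm and the maximum is over the \emph{bicliques} of $G$, that is, the pairs of vertex sets $S,T$ such that every vertex of $S$ is adjacent to every vertex of $T$. A biclique is a block of ones in every completion $A+W$, so $\beta\le\varphi\le\rho$. The matrix $A$ is $\calW$-minimal when $\varphi=\rho$.

As an application of their characterizations of minimal completions, Bottazzi and Varela \cite[Section 6.1]{BV} showed that, for connected $G$, this happens if and only if $G$ is complete bipartite. Their proof uses the exact form of the witness, and gives no information when $\varphi$ is only a fixed fraction of $\rho$. We ask which fractions still force a biclique with $\beta$ comparable to $\rho$. This is the natural form of stability here, since a graph can contain a nearly extremal biclique and be arbitrary on most of its vertices.

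The number $\varphi$ was introduced by Haemers \cite{H} as an upper bound for $\beta$, and its relation with other semidefinite bounds is studied in \cite{LPV}. We need estimates in the opposite direction. For the Lov\'asz function of an $n$-vertex graph it is known that $n/2$ is the threshold for forcing an independent set of linear size \cite{AK,KG}, and a similar average appears in the fractional version of Reed's conjecture \cite[Chapter 21]{MR}. Those statements are in terms of the order or the maximum degree, both of which can be much larger than $\rho$. Balla, Hambardzumyan and Tomon \cite{BHT} find large constant submatrices in Boolean matrices of bounded factorization norm. Their theorem does not apply to our witnesses, which take arbitrary real values on the edges.

Write $\psi(x)=x\log(1/x)$, with $\psi(0)=0$. Our contributions are the following.
\begin{itemize}
\item \emph{An upper bound for the minimal norm} (Theorem \ref{teo:main}). There is an absolute constant $K$ such that, if $\rho>1$ and $\beta=\rho^{1-x}$, then
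\[
\frac\varphi\rho\le\frac12+K\,\frac{\beta^2}{\rho^2}-\frac{\psi(x)}K .
\]
No density or regularity is assumed. In particular, $\varphi\ge(\frac12+\varepsilon)\rho$ forces a biclique with at least $\varepsilon\rho^2/K$ edges.
\item \emph{Matching examples} (Theorem \ref{teo:examples}). We construct connected bipartite graphs showing that the constant $\frac12$ is optimal, and that both correction terms have the right order.
\item \emph{The transition at one half} (Corollary \ref{cor:transition}). Fix a small $\varepsilon>0$ and let $r$ be large. Among connected graphs with $\rho\le r$ and $\varphi\ge t\rho$, the infimum of $\beta/\rho$ is
\[
\Theta(\sqrt\varepsilon),\qquad \Theta\Big(\frac{\log\log r}{\sqrt{\log r}}\Big),\qquad r^{-\Theta(\varepsilon/\log(1/\varepsilon))}
\]
for $t=\frac12+\varepsilon$, $t=\frac12$ and $t=\frac12-\varepsilon$, respectively.
\item \emph{Linear stability near equality} (Proposition \ref{prop:linear}). One always has $\rho-\beta\le(4+2\sqrt3)(\rho-\varphi)$. The case $\varphi=\rho$ recovers the result of \cite{BV}.
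\end{itemize}

Several tools are borrowed. Gaussian and hyperplane rounding come from \cite{KMS,GW}. The choice of a scale at which balls grow slowly is a standard idea in metric embeddings \cite{KLMN,CNR}. Removing a small set to obtain expansion is also standard, and Proposition \ref{prop:linear} uses the degree bound of \cite{BZ}. The examples follow the idea of the geometric constructions in \cite{KG,FLS}, with the Frankl--R\"odl theorem \cite{FR} used to produce exact zeros.

Section \ref{sec:witness} represents a witness by weighted unit vectors. In Section \ref{sec:rect} we estimate these vectors on a single rectangle, and in Section \ref{sec:blocks} we split an arbitrary witness into blocks to which that estimate applies. Section \ref{sec:bounds} contains the upper bounds, and Section \ref{sec:examples} the examples and the description of the transition.

\section{Adjacency matrices and their witnesses}\label{sec:witness}

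Throughout, $\delta=\beta/\rho$. Stars are bicliques and $\rho$ is at most the maximum degree, so $\beta\ge\sqrt\rho\ge1$. The letter $K$ and the symbols $O(\cdot)$, $\Theta(\cdot)$ involve only absolute constants, and $K$ may change from one statement to another.

By duality (see \cite[Section 2]{BV}) there is a Hermitian matrix $F$, supported on the edges, with trace norm $\|F\|_1=1$ and $\sum_{i,j}F_{ij}=\varphi$. Taking entrywise real parts, we may suppose that $F$ is real. Let $\calI$ and $\calJ$ be the sets of its nonzero rows and columns, regarded as disjoint, and put $V=\calI\cup\calJ$. The letters $i$ and $j$ will denote rows and columns, respectively. The singular value decomposition gives real unit vectors $z_v$ and weights $a_v>0$, $v\in V$, such that
\[
F_{ij}=a_ia_jc_{ij},\qquad c_{ij}=\ip{z_i}{z_j},\qquad \sum_ia_i^2=\sum_ja_j^2=1 .
\]

\begin{notation}
Let $C=(c_{ij})$ and $E=\{(i,j):c_{ij}\ne0\}$. For $U\subseteq V$ and $P\subseteq\calI\times\calJ$ put
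\[
a(U)=\sum_{v\in U}a_v,\qquad m(U)=\frac12\sum_{v\in U}a_v^2,\qquad \omega(P)=\sum_{(i,j)\in P}a_ia_j .
\]
We call $a(U)$ and $\omega(P)$ \emph{weights}, and $a(U)^{-1}\sum_{v\in U}a_vz_v$ the \emph{mean} of $U$. The set of pairs of $P$ with both ends in $U$ is $P[U]$, and $H_c=\{(i,j):c_{ij}\ge c\}$. Neighbours are taken with respect to $E$, and the distance between $v,v'\in V$ is $|z_v-z_{v'}|$.
\end{notation}

Every pair in $E$ is an edge of $G$, and $|c_{ij}|\le1$. Hence $C$ and the indicator matrix of $E$ have norm at most $\rho$, and
\begin{gather}
\varphi=\sum_{(i,j)\in E}a_ia_jc_{ij},\qquad m(V)=1,\qquad \omega(E[U])\le\rho\,m(U),\label{eq:basic}\\
S\times T\subseteq E\ \Longrightarrow\ |S||T|\le\beta^2.\label{eq:biclique}
\end{gather}
These facts are symmetric in rows and columns. We often state only the row version of an assertion.

\section{Separated sets and rectangles}\label{sec:rect}

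We begin with a geometric lemma. The factor $\log(1/s)$ in its exponent is the source of the function $\psi$.

\begin{lemma}\label{lem:separation}
There are $s_0,K>0$ with the following property. Let $0<s\le s_0$, and let $(x_i)_{i\in S}$, $(y_j)_{j\in T}$ be nonempty finite families in a Euclidean space such that $|x_i-y_j|\ge1/15$ for at least $|S||T|/10$ pairs. Then there are $S'\subseteq S$ and $T'\subseteq T$ with $|x_i-y_j|>\sqrt s$ on $S'\times T'$ and
\[
|S'||T'|\ge K^{-1}(|S||T|)^{1-Ks/\log(1/s)} .
\]
\end{lemma}

\begin{proof}
Put $N=|S|+|T|$, and let $n(x,r)$ count, with multiplicity, the given points within distance $r$ of $x$. Let $r_k=20^k\sqrt s$, and let $\ell$ be the largest integer with $r_\ell\le1/200$. For small $s$ we have $\ell\ge\frac1{10}\log(1/s)$. Put $\Delta=N^{100/\ell}$. For each given point $x$, the inequality $n(x,r_{k+1})>\Delta\,n(x,r_k)$ holds for at most $\ell/100$ indices $0\le k<\ell$. So for some $k$ the proportions of such points in the two families add up to at most $0.02$. Fix this $k$ and discard these points. At least $0.08|S||T|$ pairs at distance at least $1/15$ remain.

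Let $r=2r_k$, and let $\calN$ be a maximal set of remaining points with mutual distances greater than $r$. For a remaining point $x$ put $\calN_x=\{y\in\calN:|x-y|\le4r\}$. Choose $y_0\in\calN_x$ minimizing $n(y_0,r_k)$. The balls of radius $r_k$ centred in $\calN_x$ are disjoint and lie within $17r_k$ of $y_0$. Hence $|\calN_x|\le\Delta$.

Let $g$ be a standard Gaussian vector, and set $L^2=8\log\Delta+1/s$, $t=2L\sqrt s$ and
\[
f(x)=\max\{\ip gy-2L|x-y|:\ y\in\calN,\ |x-y|\le3r\}.
\]
Call $x$ \emph{regular} if $|\ip g{y-y'}|\le L|y-y'|$ for all $y,y'\in\calN_x$. This fails with probability at most $\Delta^2e^{-L^2/2}\le e^{-t^2/(16s)}$. For regular $x$, the maximum does not change if $3r$ is replaced by $4r$: if $y,y'\in\calN_x$ and $|x-y'|\le r<|x-y|/3$, then
\[
\ip gy-2L|x-y|\le\ip g{y'}+L|x-y'|-L|x-y|\le\ip g{y'}-2L|x-y'|.
\]
Since $\sqrt s\le r$, it follows that
\begin{equation}\label{eq:lip}
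|f(x)-f(x')|\le t\quad\text{whenever $x,x'$ are regular and }|x-x'|\le\sqrt s .
\end{equation}

Now suppose $|x-x'|\ge1/15$, and let $e=(x-x')/|x-x'|$. Adding $\lambda e$ to $g$, with $\lambda>0$, increases $f(x)-f(x')$ by at least $\lambda(|x-x'|-6r)\ge\lambda/30$. Conditioning on the component of $g$ orthogonal to $e$, we see that $|f(x)-f(x')|>t$ has probability at least
\[
\pi_0=\Pr(|\ip ge|>30t).
\]
As $t\ge2$, we have $\log(1/\pi_0)=O(t^2)$. Thus $2e^{-t^2/(16s)}\le\pi_0/2$ if $s_0$ is small. For some $g$ and one choice of sign, at least $0.02\pi_0|S||T|$ pairs therefore consist of regular remaining points with $\pm(f(x_i)-f(y_j))>t$. Suppose that the sign is positive; the other case is symmetric.

Assign the value $-\infty$ to discarded or irregular $x_i$, and $+\infty$ to such $y_j$. Let $S'$ consist of the $\lceil0.01\pi_0|S|\rceil$ indices with largest values, and $T'$ of the $\lceil0.01\pi_0|T|\rceil$ indices with smallest values. Then $f(x_i)-f(y_j)>t$ on $S'\times T'$. Otherwise every pair with this property would lie in fewer than $0.01\pi_0|S|$ rows or fewer than $0.01\pi_0|T|$ columns, and there would be too few of them. By \eqref{eq:lip}, all distances on $S'\times T'$ exceed $\sqrt s$. The size estimate follows from $t^2=4+3200\,s\,\ell^{-1}\log N$ and $N\le2|S||T|$.
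\end{proof}

\begin{lemma}\label{lem:rectangle}
There are $\tau_0,K>0$ such that the following hold for every $f:V\to[0,1]$.
\begin{enumerate}
\item If $f(\calI)=\sum_if_i$ and $f(\calJ)=\sum_jf_j$ are positive, and $p$, $q$ are the $f$-weighted averages of the $z_i$ and of the $z_j$, then
\[
|p+q|\le\sqrt2+\frac{3\beta^2}{f(\calI)f(\calJ)} .
\]
\item For $0\le\tau\le\tau_0$,
\[
\sum_{i,j}f_if_j(2c_{ij}-1+\tau)\le K\beta^2\Lambda_\tau,\qquad \Lambda_\tau=1+\tau\rho^{K\tau/\log(1/\tau)},\quad\Lambda_0=1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $h$ with $|h|=\sqrt2$ and $\ip{p+q}h=\sqrt2|p+q|=:\Gamma$. Put $h_v=\ip{z_v}h$ and $\zeta=\beta^2/(f(\calI)f(\calJ))$. Then
\begin{equation}\label{eq:nonedge}
|z_i+z_j-h|^2=4-2(h_i+h_j)\qquad\text{if }(i,j)\notin E .
\end{equation}
Order the rows, and the columns, in the support of $f$ by decreasing $h_v$. For $0<u<1$, let $S_u$ and $T_u$ be the shortest initial segments of $f$-weight at least $uf(\calI)$ and $(1-u)f(\calJ)$, respectively. The function $\chi(u)=\min_{S_u}h_i+\min_{T_u}h_j$ is less than $3$ and has integral $\Gamma$. If $\chi(u)>2$, then $S_u\times T_u\subseteq E$ by \eqref{eq:nonedge}, so $u(1-u)\le\zeta$ by \eqref{eq:biclique}. This happens on a set of measure at most $4\zeta$. Hence $\Gamma\le2+4\zeta$, which proves (1).

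(2) By bilinearity, the left side is maximized by the indicator of some $S\cup T$, with $S\subseteq\calI$ and $T\subseteq\calJ$. We may assume that the maximum is positive, and we use the notation of (1) for this $f$. By maximality, for each $i\in S$ the average of $c_{ij}$ over $T$ is at least $(1-\tau)/2\ge0.49$. Since $\|C\|\le\rho$, this gives $|S||T|\le5\rho^2$. It also shows that $c_{ij}\ge0.1$ for at least $0.4|T|$ columns of $T$. For such pairs
\[
|z_i+z_j-h|\ge\sqrt{2.2}-\sqrt2>1/15 .
\]
If $u\le1/4$, these pairs make up at least a tenth of $S_u\times T_u$.

Suppose that $\tau>0$, $u\le1/4$ and $\chi(u)>2-8\tau$. Apply Lemma \ref{lem:separation} on $S_u\times T_u$ with $x_i=z_i$, $y_j=h-z_j$ and $s=16\tau$. By \eqref{eq:nonedge} the resulting rectangle lies in $E$. Hence $u\le Z\zeta$, where $Z=K\rho^{K\tau/\log(1/\tau)}$ for a suitable $K$. Thus $\chi\le2-8\tau$ on a set of measure at least $\frac14-Z\zeta$, and
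\[
\Gamma-2\le(4+8\tau Z)\zeta-2\tau .
\]
For $\tau=0$ this holds by (1), omitting the terms in $\tau$. Since $\frac12\le(\Gamma+2)/4\le\frac54$,
\[
2\ip pq-1\le\frac{\Gamma^2}4-1=(\Gamma-2)\frac{\Gamma+2}4\le(5+10\tau Z)\zeta-\tau .
\]
Multiplying by $|S||T|$ completes the proof.
\end{proof}

\section{Cores and blocks}\label{sec:blocks}

Lemma \ref{lem:rectangle} is useful on rectangles with about $\rho^2$ entries. The next lemma finds such rectangles, although neither the degrees nor the weights are assumed to be comparable.

\begin{lemma}\label{lem:core}
For $\gamma,\eta\in(0,\frac14]$ there is $\kappa=\kappa(\gamma,\eta)\in(0,1]$ with the following property. If $c\in[\frac14,1]$, $U\subseteq V$ and $\omega(H_c[U])>\gamma\rho\,m(U)$, then there are sets of rows $S\subseteq U$ and columns $T\subseteq U$, with means $p$ and $q$, and numbers $\alpha,\alpha'>0$, such that
\begin{gather}
a_i\le\alpha\ \text{ on }S,\qquad a_j\le\alpha'\ \text{ on }T,\qquad a(S)\ge\kappa\rho\alpha',\qquad a(T)\ge\kappa\rho\alpha,\label{eq:core1}\\
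\ip{z_i}q\ge c-\eta\ \text{ on }S,\qquad \ip{z_j}p\ge c-\eta\ \text{ on }T.\label{eq:core2}
\end{gather}
We call $(S,T,\alpha,\alpha')$ a \emph{core}.
\end{lemma}

\begin{proof}
Restrict everything to $U$, and rescale the weights so that $m(U)=1$. Let $N(v)$ be the set of neighbours of $v$, and $L=4/\gamma$. Remove from $H_c[U]$ the pairs that contain a vertex $v$ with $a(N(v))>L\rho a_v$. Their weight is at most $(L\rho)^{-1}\sum_va(N(v))^2\le\gamma\rho/2$. The remaining set $H$ has $\omega(H)\ge\gamma\rho/2$.

Let $D_1,D_2$ be the diagonal matrices of row and column weights. Then $\|D_1CD_2\|_1\le1$, since this matrix is a product of two matrices with Frobenius norms $\|D_1\|_F$ and $\|D_2\|_F$. Let $B$ have entries $(a_ia_j)^{1/4}$ on $H$ and $0$ elsewhere, and singular value decomposition $\sum s_ku_kv_k^T$ with $s_k>0$. The function
\[
w\longmapsto\sum_ks_k^{4(1-w)}\,u_k^TD_1^wCD_2^wv_k
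\]
is bounded by $\rho\sum s_k^4$ on $\operatorname{Re}w=0$, and by $1$ on $\operatorname{Re}w=1$. The three lines theorem at $w=3/4$ gives
\[
\frac{\gamma\rho}8\le\sum_{H}a_ia_jc_{ij}\le\Big(\rho\sum s_k^4\Big)^{1/4}.
\]
Now $\sum s_k^4$ is the sum of $(a_ia_ja_{i'}a_{j'})^{1/2}$ over the quadruples with $\{i,i'\}\times\{j,j'\}\subseteq H$. At least a quarter of this sum comes from the set $\mathcal Q$ of quadruples with $a_{i'}\le a_i$ and $a_{j'}\le a_j$. Counting walks of length three shows that $\sum_{\mathcal Q}a_ia_j\le\rho^3$. By the Cauchy--Schwarz inequality,
\[
\sum_{\mathcal Q}a_{i'}a_{j'}\ge\gamma_1\rho^3\ge\gamma_1\rho^2\sum_Ha_ia_j,\qquad \gamma_1=\tfrac1{16}(\gamma/8)^8 .
\]
So there is $(i,j)\in H$ such that, with $\alpha=a_i$, $\alpha'=a_j$,
\[
S_0=\{i'\in N(j):a_{i'}\le\alpha\},\qquad T_0=\{j'\in N(i):a_{j'}\le\alpha'\},
\]
we have $\omega(H\cap(S_0\times T_0))\ge\gamma_1\rho^2\alpha\alpha'$. Moreover $a(S_0)\le L\rho\alpha'$ and $a(T_0)\le L\rho\alpha$.

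For a rectangle put $Y(S,T)=\sum_{S\times T}a_ia_j(c_{ij}-c+\eta)$. Divide $S_0\cup T_0$ into $2^k$ cells by $k$ independent uniformly random hyperplanes through the origin. A pair lies in one cell with probability $P(c_{ij})^k$, where $P(t)=1-\arccos(t)/\pi$. The function $P$ is increasing, $P(c)\ge\frac12$, and $P(c-\eta)\le(1-\eta/\pi)P(c)$. The expected sum of $Y$ over the cells is therefore at least
\[
P(c)^k\big(\eta\gamma_1-2L^2(1-\eta/\pi)^k\big)\rho^2\alpha\alpha' .
\]
Choosing $k$ large in terms of $\gamma,\eta$, we obtain a rectangle with $Y\ge\gamma_2\rho^2\alpha\alpha'$, where $\gamma_2=\gamma_2(\gamma,\eta)>0$. Let $S\times T\subseteq S_0\times T_0$ maximize $Y$. Each of its rows and columns contributes a nonnegative amount, which is \eqref{eq:core2}. Finally $a(S)a(T)\ge Y(S,T)$, and the upper bounds for $a(S_0)$ and $a(T_0)$ give \eqref{eq:core1} with $\kappa=\min\{1,\gamma_2/L\}$.
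\end{proof}

For a core, Lemma \ref{lem:rectangle}(1) with $f=a/\alpha$ on $S$, $f=a/\alpha'$ on $T$ and $f=0$ elsewhere gives
\begin{equation}\label{eq:p+q}
|p+q|\le\sqrt2+3\delta^2/\kappa^2 .
\end{equation}

\begin{corollary}\label{cor:excess}
Let $\gamma\in(0,\frac14]$. If $\delta$ is small enough in terms of $\gamma$, then $\omega(H_{1/2+\gamma}[U])\le\gamma\rho\,m(U)$ for every $U\subseteq V$.
\end{corollary}

\begin{proof}
Otherwise Lemma \ref{lem:core} with $\eta=\gamma/2$ gives a core with $|p+q|^2\ge4\ip pq\ge2+2\gamma$. This contradicts \eqref{eq:p+q} for small $\delta$.
\end{proof}

Taking $U=V$ already shows that $\varphi\le(\frac12+2\gamma)\rho$ when $\delta$ is small. To obtain the correct error terms we decompose the whole witness.

\subsection{Construction of the blocks}
Fix the absolute constants
\[
\sigma=10^{-3},\quad \eta=(\sigma/8)^4,\quad \kappa=\kappa(\tfrac14,\eta),\quad K_0=\frac{800}{(\kappa\sigma)^2},\quad M=2^{\lceil640K_0/\kappa\rceil},\quad\theta=\frac{\eta\kappa}M,
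\]
and put $\xi=2M\delta^2/\kappa^2$. Until further notice we assume $\delta\le\delta_0$, where the absolute constant $\delta_0>0$ is sufficiently small in terms of all these constants.

Start with $V_1=V$. If
\begin{equation}\label{eq:stop}
\omega(H_{1/2-\eta}[V_k])\le\tfrac14\rho\,m(V_k),
\end{equation}
stop and put $R=V_k$. Otherwise choose a core $(S_k^0,T_k^0,\alpha_k,\alpha_k')$ in $V_k$ with $c=\frac12-\eta$ and means $p_k,q_k$. Put
\[
s_k=\rho\alpha_k'/\alpha_k,\qquad t_k=\rho\alpha_k/\alpha_k',\qquad\text{so that }s_kt_k=\rho^2 .
\]
We enlarge the core and then trim it. In the next three steps we omit the index $k$.

\emph{Step 1: enlargement.} From \eqref{eq:core1} we get $|S^0|\ge\kappa s$ and $|T^0|\ge\kappa t$. Using also $\|C\|\le\rho$,
\begin{equation}\label{eq:bessel}
\sum_{j\in\calJ}\ip p{z_j}^2\le\frac{\rho^2\sum_{S^0}a_i^2}{a(S^0)^2}\le\frac t\kappa,\qquad \sum_{i\in\calI}\ip{z_i}q^2\le\frac s\kappa .
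\end{equation}
For $\mu=1,2,4,\dots$ let
\begin{align*}
S(\mu)&=\{i\in V_k:\ \ip{z_i}q\ge\tfrac12-2\eta,\ a_i\le\mu\alpha\},\\
T(\mu)&=\{j\in V_k:\ \ip p{z_j}\ge\tfrac12-2\eta,\ a_j\le\mu\alpha'\}.
\end{align*}
By \eqref{eq:bessel}, the union of the sets $S(\mu)$ has at most $5s/\kappa$ elements. Summing a geometric series for each of them, and doing the same for columns, gives
\[
\sum_\mu\Big(\frac{a(S(\mu))}{\mu\rho\alpha'}+\frac{a(T(\mu))}{\mu\rho\alpha}\Big)\le\frac{20}\kappa .
\]
So there is $\mu=\mu_k\le M$ for which $S^1=S(\mu)\supseteq S^0$ and $T^1=T(\mu)\supseteq T^0$ satisfy
\begin{equation}\label{eq:enlarged}
a(S^1)\le\frac{\mu\rho\alpha'}{32K_0},\qquad a(T^1)\le\frac{\mu\rho\alpha}{32K_0}.
\end{equation}
In particular $a(S^1)\le(M/\kappa)a(S^0)$.

\emph{Step 2: concentration.} We have $\ip pq\ge\frac12-2\eta$, and $|p+q|^2\le2+\eta$ by \eqref{eq:p+q}. Hence
\begin{equation}\label{eq:p-q}
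|p-q|\le3\sqrt\eta\le\sigma .
\end{equation}
Every $v\in S^1\cup T^1$ then satisfies $\ip{z_v}{p+q}\ge1-4\eta-3\sqrt\eta$. If $(i,j)\in(S^1\times T^1)\setminus E$, it follows that
\[
|z_i+z_j-p-q|^2\le17\eta+12\sqrt\eta\le\sigma^2/4 .
\]
Thus two rows of $S^1$ with a common non-neighbour in $T^1$ are within distance $\sigma$.

A set $X\subseteq S^1$ with $a(X)>\xi a(S^1)$ has more than $\xi\kappa s/M$ elements. By \eqref{eq:biclique} it has fewer than $\kappa t/2\le|T^0|/2$ common neighbours. Given two such sets, some column of $T^0$ has a non-neighbour in each. Consequently,
\begin{equation}\label{eq:conc}
X,X'\subseteq S^1,\quad a(X),a(X')>\xi a(S^1)\ \Longrightarrow\ \operatorname{dist}(X,X')\le\sigma .
\end{equation}
If $|z|\le1$, then by \eqref{eq:conc} the function $\ip{z_i}z$ is within $\sigma$ of a weighted median on $S^1$, outside a set of weight at most $2\xi a(S^1)$. Its average $\ip pz$ over $S^0$ is within $\sigma+4\xi M/\kappa\le2\sigma$ of that median. Hence
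\begin{equation}\label{eq:median}
a\{i\in S^1:|\ip{z_i-p}z|>3\sigma\}\le2\xi a(S^1).
\end{equation}

\emph{Step 3: trimming.} For $X\subseteq S^1$, let $X^+$ be the set of rows of $S^1$ within distance $\sigma$ of $X$. Choose $X_0$ maximal under inclusion subject to $a(X_0)\le\xi a(S^1)$ and $a(X_0^+)\le60a(X_0)$, and put $S=S^1\setminus X_0$. Then
\begin{equation}\label{eq:expand}
X\subseteq S,\quad a(X)\le2\xi a(S^1)\ \Longrightarrow\ a(X^+\cap S)\ge60a(X).
\end{equation}
Indeed, if $X$ violates this, then $X_1=X_0\cup X$ has $a(X_1^+)\le60a(X_1)\le180\xi a(S^1)$. Applying \eqref{eq:conc} to $X_1$ and $S^1\setminus X_1^+$ gives $a(X_1)\le\xi a(S^1)$, against maximality. Define $T\subseteq T^1$ in the same way.

Now put $V_{k+1}=V_k\setminus(S_k\cup T_k)$ and repeat. The trimmed vertices stay in $V_{k+1}$. The process stops because $S_k$ is nonempty.

The \emph{blocks} are the sets $S_k$ and $T_k$, with \emph{centres} $p_k$ and $q_k$, and the singletons $\{v\}$, $v\in R$, with centre $z_v$. They partition $V$.

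\begin{lemma}\label{lem:blocks}
Let $B$ be a block with centre $p_B$, and let $|z|\le1$.
\begin{enumerate}
\item $a\{v\in B:|\ip{z_v-p_B}z|>3\sigma\}\le3\xi a(B)$.
\item If $t\ge\ip{p_B}z+3\sigma$, then $a\{v\in B:\ip{z_v}z>t-\sigma\}\ge60\,a\{v\in B:\ip{z_v}z>t\}$.
\item $\sum_k\rho\alpha_k\alpha_k'=O(1)$.
\item For each $k$, the sum of $t_l$ over the indices $l$ with $\ip{p_k}{q_l}\ge4\sigma$ is at most $2t_k/(\kappa\sigma)^2$.
\item At most $K_0$ indices $k$ satisfy $\ip{p_k}z\ge0.1$, and likewise for $q_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (1) and (2) are trivial for singletons. For the other blocks they follow from \eqref{eq:median} and \eqref{eq:expand}.

(3) We have $a(S_k)\ge\kappa\rho\alpha_k'/2$ and $|S_k|\le5s_k/\kappa$. Thus $\rho\alpha_k\alpha_k'=O(m(S_k))$ by the Cauchy--Schwarz inequality, and the sets $S_k$ are disjoint.

(4) For each such $l$, item (1) shows that the columns of $T_l\cap T_l^0$ with $\ip{p_k}{z_j}\ge\sigma$ have weight at least $a(T_l^0)-4\xi a(T_l^1)\ge a(T_l^0)/2$. There are therefore at least $\kappa t_l/2$ of them. These sets are disjoint for different $l$, so \eqref{eq:bessel} gives the bound.

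(5) Suppose that there are $n$ such indices. By (4) and \eqref{eq:p-q}, for each $k$ at most $2/(\kappa\sigma)^2$ indices $l$ satisfy both $t_l\ge t_k$ and $\ip{p_k}{p_l}>5\sigma$. Summing over our $n$ indices,
\[
\frac{n^2}{100}\le\Big|\sum p_k\Big|^2\le5\sigma n^2+\frac{4n}{(\kappa\sigma)^2},
\]
which gives $n\le K_0$.
\end{proof}

\section{Upper bounds for the minimal norm}\label{sec:bounds}

For a set of pairs $P$ and a real number $t$, write
\[
\Sigma_t(P)=\sum_{(i,j)\in P\cap E}a_ia_j(2c_{ij}-1+t).
\]
A row block $B$ and a column block $B'$ are \emph{linked} if $\ip{p_B}{p_{B'}}\ge0.1$.

\begin{lemma}\label{lem:linked}
Let $B$ be a row block and $B'$ a column block.
\begin{enumerate}
\item If they are linked, then $\omega((B\times B')\setminus E)\le6\xi a(B)a(B')$.
\item If they are not linked, then $\Sigma_t(B\times B')\le0$ for all $t\le0.1$.
\end{enumerate}
\end{lemma}

\begin{proof}
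(1) By Lemma \ref{lem:blocks}(1), the columns of $B'$ outside a set of weight at most $3\xi a(B')$ satisfy $\ip{p_B}{z_j}\ge0.1-3\sigma$. For each of them, $c_{ij}\ge0.1-6\sigma>0$ outside a set of rows of weight at most $3\xi a(B)$.

(2) Put $w=\omega(E\cap(B\times B'))$ and $Y=\{j\in B':\ip{p_B}{z_j}>0.3\}$. For $j\in B'\setminus Y$, Lemma \ref{lem:blocks}(2) shows that the rows with $c_{ij}>0.4$ carry at most $1/60$ of the weight of the neighbours of $j$ in $B$. The same item, applied to $B'$, gives columns of total weight at least $60a(Y)$ with $\ip{p_B}{z_j}>0.29$. Each of these has neighbours of weight at least $a(B)/2$ in $B$, so $a(B)a(Y)\le w/30$. Altogether the pairs with $c_{ij}>0.4$ have weight at most $w/20$. Hence $\sum_{B\times B'}a_ia_jc_{ij}\le0.43w$.
\end{proof}

\begin{theorem}\label{teo:main}
There is an absolute constant $K$ such that every graph with $\rho>1$ satisfies
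\[
\frac\varphi\rho\le\frac12+K\,\frac{\beta^2}{\rho^2}-\frac{\psi(x)}K,
\]
where $x\in[0,\frac12]$ is defined by $\beta=\rho^{1-x}$.
\end{theorem}

\begin{proof}
If $\delta>\delta_0$, this follows from $\varphi\le\rho$ by taking $K$ large. So assume $\delta\le\delta_0$ and construct the blocks. Put $U=V\setminus R$, and let $0<\tau\le\min\{\tau_0,\theta/8\}$. We estimate three kinds of pairs.

\emph{Pairs inside $U$.} Suppose that $S_k$ and $T_l$ are linked. Then $\ip{p_l}{q_k}\ge4\sigma$ by \eqref{eq:p-q}, so $t_k=O(t_l)$ by Lemma \ref{lem:blocks}(4). Hence
\[
\rho^2\alpha_k\alpha_l'=\rho^2\alpha_k'\alpha_l\,t_k/t_l=O(a(S_k)a(T_l)).
\]
The weights are at most $M\alpha_k$ on $S_k$ and $M\alpha_l'$ on $T_l$. Lemmas \ref{lem:rectangle}(2) and \ref{lem:linked}(1) therefore give
\[
\Sigma_\tau(S_k\times T_l)\le O(\beta^2\Lambda_\tau\alpha_k\alpha_l')+6\xi a(S_k)a(T_l)\le O(\delta^2\Lambda_\tau)\,\omega(E\cap(S_k\times T_l)).
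\]
Blocks that are not linked contribute at most zero. Since $\omega(E)\le\rho$,
\begin{equation}\label{eq:UU}
\Sigma_\tau(E[U])\le O(\delta^2\Lambda_\tau\rho).
\end{equation}

\emph{Pairs inside $R$.} Put $\gamma=\theta/6$. Pairs outside $H_{1/2-\eta}$ have $2c_{ij}-1+\theta\le0$. For the other pairs this quantity is at most $\theta+2\gamma$, plus $1$ if the pair belongs to $H_{1/2+\gamma}$. By \eqref{eq:stop} and Corollary \ref{cor:excess},
\begin{equation}\label{eq:RR}
\Sigma_\theta(E[R])\le\Big(\frac{\theta+2\gamma}4+\gamma\Big)\rho\,m(R)=\frac\theta2\rho\,m(R).
\end{equation}

\emph{Pairs between $U$ and $R$.} By Lemma \ref{lem:linked}(2) we need only consider linked blocks. Let $j\in R$ be linked to $S_k$, and put
\[
g^0_{kj}=\sum_{i\in S_k^0}a_i(2c_{ij}-1),\qquad g^1_{kj}=\sum_{i\in S_k^1\setminus S_k^0}a_i(2c_{ij}-1),\qquad e_{kj}=(g^0_{kj})_++(g^1_{kj})_+ .
\]
Restoring the trimmed rows and the non-neighbours of $j$ costs at most $9\xi a(S_k^1)\le\theta a(S_k^1)$. Thus
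\begin{equation}\label{eq:column}
\Sigma_\theta(S_k\times\{j\})\le a_j\big(g^0_{kj}+g^1_{kj}+2\theta a(S_k^1)\big).
\end{equation}
Lemma \ref{lem:rectangle}(2) with $\tau=0$, applied separately to the columns where $g^0_{kj}>0$ and where $g^1_{kj}>0$, gives $\sum_je_{kj}=O(\beta^2\alpha_k)$. Also $e_{kj}\le a(S_k^1)=O(\rho\alpha_k')$. By Lemma \ref{lem:blocks}(3), $\sum_{k,j}e_{kj}^2=O(\delta^2\rho^2)$. Each $j$ is linked to at most $K_0$ sets $S_k$, so the Cauchy--Schwarz inequality gives
\[
\sum_{k,j}a_je_{kj}=O\big(\delta\rho\sqrt{m(R)}\big).
\]
To deal with the last term in \eqref{eq:column} we consider three cases.
\begin{itemize}
\item If $\ip{p_k}{z_j}<\frac12-2\eta$, then $g^0_{kj}\le-4\eta a(S_k^0)\le-2\theta a(S_k^1)$. So \eqref{eq:column} is at most $a_je_{kj}$.
\item If $a_j>\mu_k\alpha_k'$, then $2\theta a_ja(S_k^1)\le\theta\rho a_j^2/(16K_0)$ by \eqref{eq:enlarged}. Summed over $k$, this is at most $\theta\rho a_j^2/16$.
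\item Otherwise $j\in T_k^1\setminus T_k$, because $R\subseteq V_k$. These columns have weight at most $\xi a(T_k^1)$. They add $O(\delta^2\rho^2\alpha_k\alpha_k')$ for each $k$, and $O(\delta^2\rho)$ in total.
\end{itemize}
Adding the same estimates for the rows in $R$, we find that the set $P$ of pairs between $U$ and $R$ satisfies
\begin{equation}\label{eq:UR}
\Sigma_\theta(P)\le\frac\theta8\rho\,m(R)+O\big(\delta\rho\sqrt{m(R)}+\delta^2\rho\big).
\end{equation}

We now combine the three estimates. By \eqref{eq:basic},
\[
2\varphi=(1-\theta)\,\omega(E)+(\theta-\tau)\,\omega(E[U])+\Sigma_\tau(E[U])+\Sigma_\theta(E[R])+\Sigma_\theta(P),
\]
where $\omega(E)\le\rho$ and $\omega(E[U])\le\rho(1-m(R))$. Using \eqref{eq:UU}, \eqref{eq:RR}, \eqref{eq:UR} and $\tau\le\theta/8$,
\[
\frac{2\varphi}\rho\le1-\tau-\frac\theta4m(R)+O\big(\delta\sqrt{m(R)}\big)+O(\delta^2\Lambda_\tau).
\]
The two terms involving $m(R)$ add up to at most $O(\delta^2)$. So, for an absolute constant $K_1\ge1$,
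\[
\frac{2\varphi}\rho\le1-\tau+K_1\delta^2\big(1+\tau\rho^{K_1\tau/\log(1/\tau)}\big).
\]
Take $\tau=c\,\psi(x)$ with $c=\min\{\tau_0,\theta/8,1/(2K_1)\}$. Since $\psi(x)\le\sqrt x$, we have $\tau/\log(1/\tau)\le2cx$. The power of $\rho$ above is then at most $\rho^x=1/\delta$. We may suppose that $\delta_0\le1/(2K_1)$, and we obtain $2\varphi/\rho\le1-\tau/2+K_1\delta^2$.
\end{proof}

When $\varphi$ is close to $\rho$, a short argument gives an explicit constant. It needs no assumption on $\delta$.

\begin{proposition}\label{prop:linear}
Every graph with at least one edge satisfies $\rho-\varphi\le\rho-\beta\le(4+2\sqrt3)(\rho-\varphi)$.
\end{proposition}

\begin{proof}
Let $H$ be the set of pairs with $c_{ij}>\sqrt3/2$, and $d_v$ the degree of $v$ in $H$. The vectors at the ends of a walk of length three in $H$ form an angle smaller than $\pi/2$. So for $(i,j)\in H$ the $H$-neighbourhoods of $j$ and $i$ form a rectangle in $E$, and $d_id_j\le\beta^2$. Therefore
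\[
\omega(H)\le\frac\beta2\sum_{(i,j)\in H}\Big(\frac{a_i^2}{d_i}+\frac{a_j^2}{d_j}\Big)\le\beta .
\]
By \eqref{eq:basic}, $\varphi\le\frac{\sqrt3}2\rho+(1-\frac{\sqrt3}2)\beta$. This is the second inequality, and the first is $\beta\le\varphi$.
\end{proof}

If $G$ is connected and $\varphi=\rho$, then $\beta=\rho$. A proper subgraph of a connected graph has smaller spectral radius, so $G$ is complete bipartite, as proved in \cite{BV}.

\section{Examples and the transition at one half}\label{sec:examples}

We use two published results.
\begin{enumerate}[(a)]
\item (Frankl--R\"odl \cite{FR}; see \cite[Theorem 7]{KL}.) There is $c_1>0$ such that, for every positive integer $D$, any two families of $8D$-element subsets of $\{1,\dots,16D\}$, each of density greater than $e^{-c_1D}$, realize every integer in $[2D,6D]$ as the size of an intersection of one set from each family.
\item (Gaussian concentration \cite{Ma}.) If two Borel subsets of $\mathbb R^D$ are at distance at least $d$, then the product of their standard Gaussian measures is at most $e^{-d^2/4}$.
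\end{enumerate}

\begin{theorem}\label{teo:examples}
There are absolute constants $K,x_0>0$ with the following property. Let $r>1$ and $0<\delta\le1$ satisfy $x:=\log(2/\delta)/\log r\le x_0$. Then there is a connected bipartite graph with
\[
\frac r{12}\le\rho\le r,\qquad \beta\le\delta\rho,\qquad \frac\varphi\rho\ge\frac12+\frac{\delta^2}K-K\psi(x).
\]
\end{theorem}

\begin{proof}
Let $q\ge2$ and $D\ge q^2$ be integers. Let $Q\subset\mathbb R$ consist of $q$ points with unit spacing, symmetric about $0$. Let $\Omega$ be the set of pairs $(u,Y)$, where $u\in Q^D$ and $Y\subseteq\{1,\dots,16D\}$ has $8D$ elements. Take $n$ rows and $n$ columns, with every element of $\Omega$ repeated equally often on each side. Join the row $(u,Y)$ to the column $(v,Z)$ when
\[
\Gamma\big((u,Y),(v,Z)\big):=|u-v|^2+2D-|Y\cap Z|\ne0 .
\]
Then add $\nu n$ new rows adjacent to all the columns, where $0<\nu\le1$. Each old row is adjacent to the columns with the same label, so the graph is connected. Clearly $\rho\le n\sqrt{1+\nu}$.

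\emph{The bicliques.} Let $S\times T$ be a biclique with $S$ consisting of old rows. We may assume that $S$ and $T$ contain all the copies of their elements. Let $P_S$ and $P_T$ be the sets of points of $Q^D$ over which $S$ and $T$, respectively, have fibres of density greater than $e^{-c_1D}$. For $u\in P_S$ and $v\in P_T$ the number $|u-v|^2$ is an integer. By (a) it must exceed $4D$, since otherwise $\Gamma$ vanishes somewhere on $S\times T$.

The unions of the unit cubes centred in $P_S$ and in $P_T$ are thus at distance at least $\sqrt D$. The uniform measure on $[-q/2,q/2]^D$ is the image of the Gaussian measure under a $q$-Lipschitz map, obtained by applying the normal distribution function in each coordinate. By (b), the product of the densities of $P_S$ and $P_T$ is at most $e^{-D/(4q^2)}$. The other fibres add at most $e^{-c_1D}$ to the density of each of $S$ and $T$. Including the new rows, we get, with $c_2=\min\{c_1,\frac14\}$,
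\begin{equation}\label{eq:exbeta}
\beta^2\le\big(\nu+4e^{-c_2D/q^2}\big)n^2 .
\end{equation}

\emph{The witness.} For uniform $u\in Q^D$ put $w=\mathbb E|u|^2=D(q^2-1)/12$ and $g(u)=(|u|^2-w)/(2w)$. Then $\mathbb Eg=0$ and $\mathbb Eg^2=O(1/D)=O(q^{-2})$. Define a matrix $X$ to be $\Gamma/(2w)$ on the old rows and $1+g(v)$ on the new rows. It is supported on the edges. On the old rows,
\[
X=(1+g(u))(1+g(v))-g(u)g(v)-\frac{\ip uv}w+\frac{2D-|Y\cap Z|}{2w}.
\]
The first term extends to the new rows, with $g=0$ there, as a rank one matrix of norm $n(\sqrt{1+\nu}+O(q^{-2}))$. The second has trace norm $O(nq^{-2})$. The matrices $(\ip uv/w)$ and $(|Y\cap Z|)$ are positive semidefinite, with traces $n$ and $8Dn$. Therefore
\[
\|X\|_1\le n\big(1+\sqrt{1+\nu}+O(q^{-2})\big),\qquad \sum_{i,j}X_{ij}=n^2\big(1+\nu-D/w\big).
\]
Pairing $X$ with the off-diagonal block of any completion gives $\sum X_{ij}\le\varphi\|X\|_1$. Hence
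\begin{equation}\label{eq:exphi}
\frac\varphi\rho\ge\frac\varphi{n\sqrt{1+\nu}}\ge\frac{\sqrt{1+\nu}}{1+\sqrt{1+\nu}}-O(q^{-2})\ge\frac12+\frac\nu{12}-O(q^{-2}).
\end{equation}

\emph{The parameters.} Put $\lambda=\log(2/\delta)$, $K_2=7/c_2$, and
\[
q=\big\lfloor(40K_2\psi(x))^{-1/2}\big\rfloor,\qquad D=\lceil K_2\lambda\rceil q^2 .
\]
If $x_0$ is small, then $q$ and $r$ are large, $q^2\le1/x$ and $q^{-2}=O(\psi(x))$. Also $4e^{-c_2D/q^2}\le4(\delta/2)^7\le\delta^2/20$, and
\[
\log|\Omega|\le17D\log q\le17K_2\lambda q^2\log(1/x)\le\tfrac12\log r .
\]
We can therefore choose $n\in[r/4,r/2]$ divisible by $|\Omega|$. Since $\delta^2n\ge r^{1-2x_0}$ is large, we can choose $\nu\in[\delta^2/40,\delta^2/20]$ with $\nu n$ an integer. By \eqref{eq:exphi}, $n/3\le\varphi\le\rho\le\sqrt2\,n$, so $r/12\le\rho\le r$. By \eqref{eq:exbeta}, $\beta\le\delta n/\sqrt{10}\le\delta\rho$. The last assertion is \eqref{eq:exphi}.
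\end{proof}

\begin{corollary}\label{cor:transition}
Let $b(r,t)$ be the infimum of $\beta/\rho$ over the connected graphs with $1\le\rho\le r$ and $\varphi\ge t\rho$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $r$ large enough in terms of $\varepsilon$,
\begin{enumerate}
\item $b(r,\frac12+\varepsilon)=\Theta(\sqrt\varepsilon)$;
\item $b(r,\frac12)=\Theta\big(\log\log r/\sqrt{\log r}\big)$;
\item $b(r,\frac12-\varepsilon)=r^{-\Theta(\varepsilon/\log(1/\varepsilon))}$.
\end{enumerate}
The implied constants are absolute.
\end{corollary}

\begin{proof}
For the lower bounds, take an admissible graph with $\delta=\beta/\rho<1$ and put $y=\log(1/\delta)/\log r$. The exponent $x$ of Theorem \ref{teo:main} satisfies $y\le x\le\frac12$, so $\psi(x)\ge\psi(y)/2$. Thus
\[
t-\frac12+\frac{\psi(y)}{2K}\le K\delta^2 .
\]
This gives the lower bound in (1). For (2) we may assume $\delta\le(\log r)^{-1/4}$. Then $y\ge\log\log r/(4\log r)$, so $\psi(y)$ is at least a constant times $(\log\log r)^2/\log r$. For (3) we may assume $\delta^2\le\varepsilon$, since $r$ is large. Then $\psi(y)=O(\varepsilon)$, and so $y=O(\varepsilon/\log(1/\varepsilon))$.

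For the upper bounds, let $K$ be the constant of Theorem \ref{teo:examples}. Apply that theorem with
\[
\delta=\sqrt{2K\varepsilon},\qquad \delta=\frac{K\log\log r}{\sqrt{\log r}},\qquad \delta=2r^{-\varepsilon/(2K\log(1/\varepsilon))},
\]
respectively. In the three cases $K\psi(x)$ is at most $\varepsilon$, $\delta^2/K$ and $\varepsilon$, so the resulting graphs are admissible.
\end{proof}

\begin{remark}
The constant $K$ produced by the proof of Theorem \ref{teo:main} is very large, and we have not tried to reduce it. By Corollary \ref{cor:transition}(2), the constant $4+2\sqrt3$ in Proposition \ref{prop:linear} cannot be replaced by any number smaller than $2$. We do not know whether $2$ is admissible, that is, whether $2\varphi\le\rho+\beta$ for every graph.
\end{remark}

\end{document}
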